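# A Class of Bandit Problems Made Intractable by a Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a bandit with independent arms, each paying according to one of two known distributions. Banks and Sundaram showed that myopic play is then optimal. We show that once a constant cost is charged for changing arms, finding an optimal move in this class is #P-hard. If the pair of distributions may vary with the arm, the problem is PSPACE-hard. For finite-state Markov arms, it is PSPACE-hard even to approximate the value to inverse-polynomial accuracy. A Bernoulli case in which myopia partly survives is also given.

**Keywords:** n-armed bandit problems, switching costs, myopic strategies, Gittins index, computational complexity

## 1. Introduction

This paper concerns the discounted bandit problem with independent arms when every change of arm costs a fixed amount $c>0$. For $c=0$ the problem is solved by the index of Gittins and Jones (1974). Banks and Sundaram (1992) found a class in which even the index is unnecessary: if all arms share two possible reward distributions, it is optimal to play the arm most likely to be good. We prove that a switching cost makes this very class #P-hard, and makes the general problem PSPACE-hard. Unless P = PSPACE, therefore, no efficiently computable rule of any form can take the place of the Gittins index.

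The closest earlier result is that of Banks and Sundaram (1994), who show that no index strategy is optimal under switching costs. That leaves room for tractable rules that look at several arms at once. Later work, surveyed by Jun (2004), obtains partial characterizations (Asawa and Teneketzis, 1996) and solves special cases (Bergemann and Välimäki, 2001). Hardness is known when the cost depends on the pair of arms, since the problem then contains routing (see Guha and Munagala, 2009). It is also known when idle arms change state (Papadimitriou and Tsitsiklis, 1999). We know of no earlier hardness result for a constant cost.

Three ideas in our proofs have precedents. Dyer and Stougie (2006) derive hardness of stochastic programs from counting. Wan, Yen and Li (2001) and Hoogeveen and Woeginger (2002) encode partition problems in sequencing with adjustable job lengths. Papadimitriou (1985) connects PSPACE with games against nature.

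Section 2 sets out the model, and Section 3 rewrites a special case of it as a search problem. Section 4 treats the class of Banks and Sundaram, and Section 5 treats arms that differ. Section 6 gives a Bernoulli example.

## 2. The Problem

The arms are $0,1,\dots,n$. In each period $t=0,1,\dots$ the decision-maker plays an arm $a_t$ and receives a reward $r_t$. Arm 0 is the initial incumbent, so $a_{-1}=0$. Let $\chi_t=1$ if $a_t\ne a_{t-1}$, and $\chi_t=0$ otherwise. The worth of a strategy is

$$W=E\sum_{t\ge0}\delta^t(r_t-c\chi_t),\qquad 0<\delta<1. \tag{2.1}$$

Arms are independent. We consider three classes.

- In a *two-type bandit*, arm $i$ is good with probability $p_i$ and bad otherwise. Its rewards are independent draws from a finitely supported distribution, $F_1^i$ if it is good and $F_2^i$ if it is bad.
- A two-type bandit is *homogeneous* if these distributions do not depend on $i$. This is the class of Banks and Sundaram (1992).
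- In a *Markov bandit*, each arm is an observed finite Markov chain that moves only when played. It pays a reward determined by its state.

By standard dynamic programming, an optimal strategy exists. Moreover, every optimal initial selection is made by some optimal strategy that is pure and stationary, the state being the incumbent together with the beliefs about, or states of, the arms.

The problem **SELECT** is to decide, given a bandit and an arm $k$, whether $k$ is an optimal initial selection. Data are rational, and are written in binary unless otherwise stated. Hardness for #P refers to polynomial-time Turing reductions. When $c=0$, SELECT requires only a comparison of priors for homogeneous bandits, and it takes polynomial time for Markov bandits (Varaiya, Walrand and Buyukkoc, 1985).

Our constructions fix their parameters in succession. The constant implied by $O(\cdot)$ is always bounded by a fixed polynomial in the number and magnitudes of the parameters already fixed. The letter $\varepsilon$ denotes the reciprocal of a large integer.

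## 3. Reduction to a search problem

Suppose all uncertain arms of a two-type bandit have mean $\Gamma_1$ if good and $\Gamma_2<\Gamma_1$ if bad, and no arm has a mean above $\Gamma_1$. Call a reward a *success* if only the good type can produce it. After a success it is optimal to keep that arm forever, and we consider only strategies that do so.

Let $x_j(t)$ be the posterior odds that the uncertain arm $j$ is good, and put $Z_t=\prod_j(1+x_j(t))$. Let $\mu_t$ and $\pi_t$ be the conditional expected reward and success probability of the arm played. Write $E_0$ for expectation when all uncertain arms are bad.

**Lemma 1.**

$$W=E_0\sum_t\delta^t\frac{Z_t}{Z_0}\Big[\mu_t+\pi_t\frac{\delta\Gamma_1}{1-\delta}-c\chi_t\Big], \tag{3.1}$$

$$\frac{\Gamma_1}{1-\delta}-W=E_0\sum_t\delta^t\frac{Z_t}{Z_0}\big[\Gamma_1-\mu_t+c\chi_t\big]. \tag{3.2}$$

*Proof.* Summing over types shows that a history without a success has $Z_t/Z_0$ times the probability it has when all arms are bad. Formula (3.1) credits all later rewards to the period of the first success. Formula (3.2) holds because nothing is lost after that period. □

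In a homogeneous bandit, $\Gamma_1-\mu_t=\Delta/(1+x_{a_t}(t))$, where $\Delta=\Gamma_1-\Gamma_2$.

## 4. The hardness of the homogeneous class

**Theorem 1.** *SELECT is #P-hard for homogeneous bandits. This holds even if rewards lie in $\{0,1,2\}$ and $c$ is below any prescribed positive bound.*

The idea is to build a bandit in which every arm is tried once before any is tried twice. The last arm tried can receive its second trial without a switch, at the price of delaying the second trials of the others. The value of this option depends on a random subset sum, and the very first move determines whether the option will exist.

Fix integers $w_1>\dots>w_n=1$ and $C\ge1$, and let $z=\varepsilon^5$. On the rewards $0,1,2$ take

$$F_2=(\tfrac12,\tfrac12,0),\qquad F_1=(0,\tfrac z2,1-\tfrac z2).$$

Let $\delta=1-\varepsilon$ and $c=\Delta\varepsilon C$. The prior odds are $x_i=w_i\varepsilon^{-4}$ for $i\ge1$. The odds $x_0$ will be chosen in $[1/(2\varepsilon C),\,2/(\varepsilon C)]$.

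Under $E_0$, a play multiplies the arm's odds by $0$ or $z$ with equal probability. By (3.2), maximizing $W$ amounts to minimizing the cost

$$J=E_0\sum_t\delta^t\Big[\prod_{j\ne a_t}(1+x_j(t))-1+\varepsilon C\chi_tZ_t\Big]. \tag{4.1}$$

Call an arm *fresh* if it has not been played. Call arm $i\ge1$ *live* if its odds are $\varepsilon w_i$. An arm that is neither has odds $O(\varepsilon^4)$.

**Lemma 2.** *Suppose no arm is fresh, and let $I$ be the set of live arms. Put*

$$H(I)=C|I|+\sum_{i<j,\ i,j\in I}w_j.$$

*The least continuation cost is $O(\varepsilon)$. If the incumbent is not live, it equals $\varepsilon H(I)+O(\varepsilon^2)$. If the incumbent is arm $n$ and is live, it equals*

$$\varepsilon H(I)-\varepsilon\Big(C-\sum_{i\in I}(w_i-1)\Big)^++O(\varepsilon^2).$$

*Proof.* Consider the undiscounted problem in which each period costs $C\chi_t$ plus the sum of $w_j$ over the live arms not played. An arm ceases to be live when played. Let $M$ be the least total cost.

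Plays of arms that are not live are useless in this problem. The live arms should be taken in decreasing order of $w_j$, except possibly for a live incumbent. Starting with a live incumbent $n$ saves $C$ and adds $\sum_{i\in I}(w_i-1)$. It therefore suffices to show that the true cost is $\varepsilon M+O(\varepsilon^2)$.

Following the best order and then never switching costs $\varepsilon M+O(\varepsilon^2)+O(\varepsilon^4)/(1-\delta)$. Conversely, each bracket in (4.1) is at least $\varepsilon$ times the corresponding undiscounted cost. If some live arm goes unplayed for $2M+2$ periods, the cost exceeds $\varepsilon M$. Otherwise the undiscounted cost reaches $M$ within those periods, during which $\delta^t=1-O(\varepsilon)$. □

**Lemma 3.** *For small $\varepsilon$, an optimal strategy plays its first $n+1$ arms, absent a success, in one of the orders $\alpha=(0,1,\dots,n)$ and $\beta=(1,\dots,n,0)$.*

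*Proof.* Let $A\neq\emptyset$ be the set of fresh arms, and let $i$ be the one with the largest odds. Write $\Pi(A)=\prod_{j\in A}x_j$. Let $Q_k$ be the least cost of playing $k$ now, excluding the current switching charge.

Suppose we play $i$, then the other fresh arms, and then proceed as in Lemma 2. The first period costs $(1+O(\varepsilon))\Pi(A\setminus i)-1$, and all later ones together cost $O(\varepsilon)\Pi(A\setminus i)$. Hence

$$Q_i+1\le(1+O(\varepsilon))\,\Pi(A\setminus i).$$

For $k\ne i$, the current period alone gives

$$Q_k+1\ge\Pi(A\setminus k)\ge(1+1/w_1)\,\Pi(A\setminus i).$$

Thus any switch goes to $i$. Staying with an incumbent that is not fresh costs at least $\Pi(A)-1$. Switching to $i$ costs only $O(\varepsilon)\Pi(A)$, charge included, and $\Pi(A)\ge 1/(2\varepsilon C)$. So staying can be optimal only in period 0. □

*Proof of Theorem 1.* Let $J_\alpha$ and $J_\beta$ be the expected costs of the first $n+1$ periods under the two orders. By independence, they are found by replacing the odds of each played arm $j$ by their mean $zx_j/2$. They are therefore affine in $x_0$, with coefficients computable exactly in polynomial time. With $\Pi=x_1\cdots x_n$, inspection of (4.1) gives

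$$J_\alpha=(1+O(\varepsilon))\Pi+O(\varepsilon^5)\Pi x_0,\qquad J_\beta=O(\varepsilon)\Pi+(1+O(\varepsilon))\,\varepsilon C\,\Pi x_0.$$

Given $\theta\in[0,C]$, choose $x_0$ so that $J_\alpha-J_\beta=\varepsilon\theta$. Then $x_0=(1+O(\varepsilon))/(\varepsilon C)$, which lies in the permitted range.

After either order, the indicators $\xi_i$ of the events "$i$ is live" are independent fair bits. The incumbent is $n$ after $\alpha$ and $0$ after $\beta$. By Lemma 2, the total cost of $\alpha$ minus that of $\beta$ is $\varepsilon(\theta-D(C))+O(\varepsilon^2)$, where

$$D(C)=E\Big[\xi_n\Big(C-\sum_{i<n}\xi_i(w_i-1)\Big)^+\Big]. \tag{4.2}$$

Now $D(C)$ is a multiple of $2^{-n}$. Take $\theta$ to be an odd multiple of $2^{-n-1}$. Take $\varepsilon$ small enough that the error term is below $\varepsilon2^{-n-1}$, which requires only polynomially many digits. Then arm 0 is an optimal initial selection if and only if $D(C)>\theta$.

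Binary search with an oracle for SELECT thus computes $D(C)$ exactly. But

$$2^n[D(C+1)-D(C)]=\#\Big\{\xi\in\{0,1\}^{n-1}:\sum_{i<n}\xi_i(w_i-1)\le C\Big\}.$$

Counting the solutions of a knapsack inequality $\sum_{i<n}\xi_iu_i\le U$ with positive integer data is #P-hard (see Dyer and Frieze, 1988). The weights can be made distinct, without changing the count, by passing to $n^2u_i+i$ and $n^2U+n^2-1$. QED

## 5. The hardness of bandits with unlike arms

**Theorem 2.** *SELECT is PSPACE-hard for two-type bandits. This holds even if one arm is safe and all the others share the same two means and have at most four reward values.*

Theorems 1 and 2 use numbers of exponential size, so they do not exclude good approximations. The next result does not have this limitation.

**Theorem 3.** *For Markov bandits with all numbers written in unary, SELECT is PSPACE-hard. So is computing the optimal worth to within $1/M$, where $M$ is also given in unary.*

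Both theorems follow from three lemmas. The first turns any problem in PSPACE into a game of hitting a target sum. The second turns the game into a problem of ordering jobs. The third shows that a patient decision-maker faces exactly this ordering problem.

**Theorem 0** (Shamir, 1992). *Fix a language in PSPACE. From any input one can compute in polynomial time a Boolean circuit whose input bits are set in order, some by fair coins and the rest by a player who sees the earlier bits. On a yes-input the player can make the output 1 with certainty. On a no-input he can do so with probability at most $1/2$.*

A *sum game* has positions $1,\dots,m-1$, each belonging to the player or to nature. Position $i$ carries a vector $d_i$ of $L$ positive integers, and there is an integer target vector $g$. Bits $s_i$ are set in order, nature's by fair coins. The player wins if $\sum_is_id_i=g$.

**Lemma 4.** *From any input one can compute in polynomial time a sum game, with position 1 belonging to the player, such that:*

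*(a) after $s_1=1$ the player can win surely;*

*(b) after $s_1=0$ he can win surely on a yes-input, and with probability at most $1/2$ on a no-input.*

*One may require either that all entries of the $d_i$ lie in $\{1,2,3\}$, or that $L=1$.*

*Proof.* Give the circuit of Theorem 0 a new first input, which forces the output 1 when it equals 1. Write the circuit with NAND gates. For bits, $y=\mathrm{NAND}(x,x')$ holds exactly when $x+x'+2y+u=3$ for some bit $u$. Let the player set all these $y$ and $u$ after the inputs, and add the equation that the output equals 1.

If there are now $k$ bits, give the player $k$ further bits and require all $2k$ bits to sum to $k$. He can always arrange this. Adding this equation to each of the others puts every coefficient in $\{1,2,3\}$. For $L=1$, read the vectors as digits in a base large enough to prevent carries. □

A *job problem* consists of a number $C>0$ and finitely many arms, each of which is a finite list of jobs. Job $X$ has an integer length $\ell(X)\ge1$ and a rate $\rho(X)$. Some arms are *chance arms*: when the first job is completed, a fair coin decides whether the rest of the list is kept. A *schedule* performs all surviving jobs one at a time, respecting the lists, and may react to the coins already tossed.

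If $X$ precedes $Y$ and $\rho(X)<\rho(Y)$, the two form an *inversion* of size

$$\ell(X)\ell(Y)\big(\rho(Y)-\rho(X)\big).$$

Two jobs of one arm performed consecutively form a *link*. The cost of a schedule is the total size of its inversions minus $C$ times the number of its links.

**Lemma 5.** *From the game of Lemma 4 one can compute in polynomial time a job problem, a rational $K$ and an integer $v$ with the following properties.*

*(a) The least expected cost is at most $K+1/32$ on a yes-input, and at least $K+1/8$ on a no-input.*

*(b) A schedule whose expected cost is within $1/(2v)$ of the least begins with arm 1 if and only if the input is a yes-input.*

*(c) All numerators and denominators are polynomially bounded in the size and entries of the game.*

*(d) If $L=1$, each arm has either one job, of rate 0 or 1, or two jobs of equal length, with rates within $1/100$ of 1 and 0 respectively.*

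The proof is in the Appendix. Its idea is that linking a high-rate job to a low-rate job saves $C$, but any two such pairs create an inversion equal to the product of their lengths. These products add up to a square, which can be made the squared distance from the target. Long jobs force each choice to be made before the later coins are seen.

We now turn a job problem into a Markov bandit. Choose $h$ so that $\rho(X)+h\ge1/4$ for every job. An arm whose current job is $X$ pays $\rho(X)+h$ when played, and the job then ends with probability $1/\ell(X)$. An arm with no job left is *spent* and pays at most $-1/8$. Arm 0 is an additional safe arm paying 0. Let $\delta=1-\varepsilon$ and $c=\varepsilon C$.

**Lemma 6.** *For small $\varepsilon$, every optimal initial selection is made by an optimal strategy that follows a schedule and then retires to arm 0. The worth of following a schedule and then retiring is*

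$$K_0-\varepsilon\big(K_1+E[\mathrm{cost}]\big)+O(\varepsilon^2), \tag{5.1}$$

*where $K_0$ and $K_1$ are computable in polynomial time and do not depend on the schedule.*

*Proof.* Take a stationary optimal strategy making the given selection. We claim that it repeats any arm whose play has left the arms' states unchanged. If that arm was the incumbent, this is stationarity. If it was reached by a switch, it had the highest value gross of the charge, so keeping it is now strictly best. In particular, jobs are never interrupted, and arm 0, once played, is played forever.

Let $R$ be the expected undiscounted reward of the remaining jobs. Completing them and retiring earns $R-O(\varepsilon)$. Playing a spent arm earns at most $R-1/8$. Retiring earns at most 0, whereas $R\ge1/4$ if any job remains. So the strategy completes all jobs and then retires. It may be taken to ignore the states of spent arms, and it then follows a schedule.

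The time to retirement has third moment $O(1)$. Expanding $\delta^t$ therefore gives

$$W=E\sum_tr_t-\varepsilon E\sum_t t\,r_t-\varepsilon C\,E\sum_t\chi_t+O(\varepsilon^2).$$

The first term does not depend on the schedule. Durations are independent of one another and of the order. Up to a constant, then, $E\sum t\,r_t$ is the expected sum of $\ell(X)\ell(Y)(\rho(Y)+h)$ over pairs with $X$ before $Y$. Since

$$\rho(Y)=\min\{\rho(X),\rho(Y)\}+(\rho(Y)-\rho(X))^+,$$

this is a constant plus the expected size of the inversions. Finally, the number of switches is one plus the number of jobs minus the number of links. All the constants are explicit sums over jobs and pairs of jobs. □

*Proof of Theorem 3.* Use the game with entries in $\{1,2,3\}$. Choose $\varepsilon$ so that the error in (5.1) is below $\varepsilon/(100v)$. All numbers, including $1/\varepsilon$, are polynomially bounded.

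An optimal strategy follows a schedule whose expected cost is within $1/(2v)$ of the least. By Lemma 5(b), arm 1 is an optimal initial selection exactly on yes-inputs. By Lemma 5(a), knowing the optimal worth to within $\varepsilon/32$ also decides the input. QED

*Remark.* The approximation problem in Theorem 3 can be solved in polynomial space, by recursion over a horizon of polynomial length. The classification is therefore exact.

*Proof of Theorem 2.* Use the game with $L=1$, and take $h=1/2$. We replace each arm of the job problem by a two-type arm. Let $\ell$ be the common length of its jobs. Let $\varphi\in\{0,\frac12,1\}$ be the probability that it has a second job. Let $\rho_1,\rho_2$ be the rates and put $z=(3+\rho_2)/(3+\rho_1)$, with $z=0$ if there is only one job. The outcomes have these probabilities:

| | no news | warning | failure | success |
|---|---|---|---|---|
| bad | $1-1/\ell$ | $\varphi/\ell$ | $(1-\varphi)/\ell$ | $0$ |
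| good | $1-1/\ell$ | $z\varphi/\ell$ | $0$ | $q=(1-z\varphi)/\ell$ |

Give the first three outcomes rewards $r,r+1,r+2$, with $r$ chosen so that $\Gamma_2=-5/2$. Choose the reward of a success so that $\Gamma_1=\varepsilon^{-3}$. For odds $x$ put

$$u=\Gamma_1x(1+q\delta/\varepsilon),$$

and choose the prior so that $u=3+\rho_1$.

Before a success all odds are $O(\varepsilon^3)$. When this arm is played, the term multiplying $\delta^t$ in (3.1) is therefore

$$u-\tfrac52-c\chi_t+O(\varepsilon^3).$$

Under $E_0$, news arrives with probability $1/\ell$ per play. A warning multiplies $u$ by $z$, and a failure sets it to 0. Hence $u-5/2$ equals $\rho_1+h$ at first and $\rho_2+h$ after one warning. After a failure or a second warning it is below $-1/8$, by Lemma 5(d).

Thus, from every state before a success, every strategy has the same worth as in the bandit of Lemma 6, up to $O(\varepsilon^2)$. The proof of that lemma applies: "no news" leaves beliefs unchanged, and its remaining comparisons tolerate errors of this order. With $\varepsilon$ chosen as before, arm 1 is an optimal initial selection exactly on yes-inputs. All data have polynomially many binary digits. QED

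## 6. A Bernoulli example

Myopia retains part of its force in the following homogeneous case. Good arms pay 1 with probability $q\in(0,1)$ and 0 otherwise, and bad arms always pay 0. All arms have the same prior in $(0,1)$.

**Proposition 1.** *Whenever an optimal strategy switches, it switches to an arm with the fewest failures.*

*Proof.* Until a success, a pure strategy is a sequence of visits to arms. In (3.2), a play at odds $x$ loses $\Delta/(1+x)$ per unit of the weight $\delta^tZ_t/Z_0$. It multiplies that weight by $\delta(1+(1-q)x)/(1+x)$. A switch loses $c$ and leaves the weight unchanged.

Define the *ratio* of a block of plays and switches as its loss divided by one minus its multiplier. Of two adjacent blocks, it is better to put the one with the lower ratio first. An infinite block has multiplier 0, so whatever is placed after it is dropped. A single play has ratio $\Delta/[(1-\delta)(1+x)+\delta qx]$. Write $\kappa_k$ for this ratio after $k$ failures; it is strictly increasing in $k$.

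Suppose a switch passes over an arm with fewer failures. If that arm is never played again, exchanging the roles of the two arms lowers (3.2). Otherwise there are consecutive visits $V,V'$, each beginning with a switch, that start from $k>k'$ failures. Let $V'$ end at $e\le\infty$ failures.

If $e>k$, move the first $k-k'$ plays of $V'$ to just after the switch that begins $V$. This is feasible once the two arms exchange roles, and it lowers the loss.

If $e\le k$, let $U$ be the block of visits between $V'$ and the next visit to the same arm, or all later visits if there is none. We could postpone $V'$ until after $U$, or advance that arm's next play to precede $U$. Neither change adds a switch, so optimality gives

$$\mathrm{ratio}(V')\le\mathrm{ratio}(U)\le\kappa_e\le\kappa_k<\mathrm{ratio}(V).$$

Interchanging $V$ and $V'$ then lowers the loss, a contradiction. □

## Appendix

*Proof of Lemma 5.* Let $P$ be the set of the player's positions. A *gate* is a position of nature or the extra position $m$. For $i\in P$, let $h_i$ be the sum of $j-i$ over gates $j>i$, and put

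$$o_i=C+\tfrac12\|d_i\|^2-g\cdot d_i-h_id_{i1}+\tfrac18\mathbf 1\{i=1\}. \tag{A1}$$

Choose the integer $C\ge1$ so that every $o_i$ is positive. Then choose a large integer $v$, and put $b_l=-(l-1)(1+1/v)$ for $1\le l\le L$.

The arms are as follows.

- Each $i\in P$ has the list $A_{i1},B_{i1},\dots,A_{iL},B_{iL}$.
- Each position $j$ of nature has a chance arm $G_j,N_{j1},\dots,N_{jL}$. Its coin is $s_j$, and the later jobs survive if $s_j=1$.
- The job $G_m$ and certain jobs called *walls* each form an arm by themselves.

| job | length | rate |
|---|---|---|
| $A_{i1}$ | $d_{i1}$ | $1+(m-i)/v$ |
| $B_{i1}$ | $d_{i1}$ | $-o_i/(v^2d_{i1})$ |
| $A_{il}$, $l\ge2$ | $d_{il}$ | $b_l+1$ |
| $B_{il}$, $l\ge2$ | $d_{il}$ | $b_l$ |
| $G_j$ | $v$ | $1+(m-j)/v$ |
| $N_{jl}$ | $v$ | $b_l+d_{jl}/v$ |
| lower wall $l\ge1$ | $v^2$ | $b_l$ |
| upper wall $l\ge2$ | $v^2$ | $b_l+1$ |

Each requirement on $v$ below is a polynomial lower bound, so (c) and (d) hold. Let $y$ be the sum of $s_jd_j$ over nature's positions, and define

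$$\Lambda=\mathrm{cost}+(L-1)C|P|+\tfrac12\|y-g\|^2.$$

Then $E[\mathrm{cost}]=K+E\Lambda$, where $K$ is explicit and does not depend on the schedule.

**Lower bound.** Given a schedule, put $s_i=0$ for $i\in P$ if $A_{i1}$ precedes every $G_j$ with $j>i$, and $s_i=1$ otherwise. This bit is determined before any coin $j>i$ is seen. It therefore defines a strategy in the game. We claim that for every outcome of the coins,

$$\Lambda\ge\tfrac12\mathbf 1\{\text{the game is lost}\}+\tfrac18s_1. \tag{A2}$$

Call an inversion *gross* if its size is at least $v/2$. A gross inversion makes $\Lambda\ge1$ for large $v$, so suppose there is none. Then:

1. The $G_j$ occur in order. Every job other than these and the $A_{i1}$ follows $G_m$.
2. Each $N_{jl}$ follows every $A_{il}$.
3. A job whose rate exceeds that of a wall by at least $1/(2v)$ precedes the wall. A job whose rate is that much lower follows it.

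By 1 and 3, chance arms have no links. By 3, lower wall $l$ separates $A_{il}$ from $A_{i,l+1}$, and upper wall $l+1$ separates $B_{il}$ from $B_{i,l+1}$. Hence no job belongs to two links. An arm $i\in P$ thus has at most $L-1$ links, unless it has all $L$ links $A_{il}B_{il}$. Let $S$ be the set of arms that have all of these, and put $x=\sum_{i\in S}d_i$.

The following inversions are distinct.

- For distinct $i,k\in S$ and each $l$, the $B$ job of one pair precedes the $A$ job of the other. These contribute at least $\frac12\|x\|^2-\frac12\sum_{i\in S}\|d_i\|^2$.
- For $i\in S$, the job $B_{il}$ precedes every surviving $N_{jl}$. These contribute at least $x\cdot y$.
- For $i\in S$, the job $B_{i1}$ precedes lower wall 1, contributing $o_i$.
- For $i\in S$, the job $A_{i1}$ follows all the $G_j$, contributing $h_id_{i1}$.

There are at most $(L-1)|P|+|S|$ links. Summing and using (A1),

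$$\Lambda\ge\tfrac12\|x+y-g\|^2+\tfrac18\mathbf 1\{1\in S\}. \tag{A3}$$

Every $i\in S$ has $s_i=1$. If some $i\in P\setminus S$ has $s_i=1$, then $A_{i1}$ follows a $G_j$ with $j>i$. This is a further inversion of size at least 1, so $\Lambda\ge1$. Otherwise $S=\{i\in P:s_i=1\}$, and (A3) gives (A2).

**Upper bound.** Take a strategy that wins surely. Run through positions $1,\dots,m$. At a gate $j$ perform $G_j$, and at $i\in P$ perform $A_{i1}$ if the strategy chooses $s_i=0$. Let $S=\{i\in P:s_i=1\}$. Then, for $l=1,\dots,L$, perform in order:

- upper wall $l$, if $l\ge2$;
- the pairs $A_{il}B_{il}$ for $i\in S$;
- the surviving $N_{jl}$, by decreasing rate;
- lower wall $l$;
- the pairs $B_{il}A_{i,l+1}$ for $i\in P\setminus S$, or $B_{iL}$ alone if $l=L$.

This schedule has $(L-1)|P|+|S|$ links. The inversions listed above exceed their stated contributions by $O(1/v)$. Every other inversion is between two $A$ or $B$ jobs whose rates differ by $O(1/v)$. Hence

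$$\Lambda\le\tfrac18s_1+O(1/v). \tag{A4}$$

**Conclusion.** Take $v\ge32$ so large that the error in (A4) is at most $1/32$.

On a no-input, Lemma 4 and (A2) give $E\Lambda\ge1/8$ for every schedule, and $E\Lambda\ge1/4$ if $s_1=0$. By (A4), the minimum is at most $5/32$. A schedule beginning with $A_{11}$ has $s_1=0$, so it is not within $1/(2v)$ of the minimum.

On a yes-input, the minimum is at most $1/32$, which completes (a). By (A2), a schedule within $1/(2v)$ of the minimum has $s_1=0$. It therefore performs $A_{11}$ before any $G_j$, and so before any coin is tossed. Any jobs before $A_{11}$ are of the form $A_{i1}$, and $A_{11}$ is not linked, since otherwise every outcome would contain a gross inversion. If there were such a job, moving $A_{11}$ to the front would break no link and would save at least $1/v$. The schedule thus begins with $A_{11}$, which proves (b). QED
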